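\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{exam}{Example}
\def\ii{\mathbf{i}}
\def\Id{\mathrm{Id}}
\def\br{\operatorname{br}}
\def\gr{\operatorname{gr}}
\def\Pb{\mathbb{P}}

\begin{document}
\title{Synchronization of Pulse-Coupled Oscillators on Infinite Graphs: The Critical Coupling Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fireflies, pacemaker cells and wireless clocks can agree on a common phase by exchanging pulses. For finitely many delay-advance oscillators, starting in an arc shorter than a half circle, a root in the interaction graph is necessary and sufficient for synchronization, however weak the coupling (Proskurnikov and Cao, 2017). We ask what replaces this criterion in an infinite network. We keep the half-circle condition and assume bounded in-degrees, the standard piecewise-linear phase response and a common gain $c\in(0,1)$. A root is no longer sufficient at any gain, and on bidirectional graphs a critical gain appears. All connected bidirectional graphs of degree at most $\Delta\ge3$ synchronize if and only if $(1-c)+\dots+(1-c)^{\Delta-1}\le1$. Those of subexponential growth synchronize at every gain. For bidirectional trees we give a necessary and sufficient condition and a formula for the critical gain. The degree threshold also governs finite bidirectional networks. Over all of them, the worst skew between neighbors after $n$ periods has order $n^{-1/2}$ above the threshold, $n^{-1/4}$ at it, and $1$ below it.
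\end{abstract}

\section{Introduction}

Many natural and engineered populations keep time without a central clock. Each member runs through a cycle, emits a short signal at its end, and adjusts its own cycle when it hears a neighbor. Such \emph{pulse-coupled oscillators} (PCO) describe flashing fireflies and cardiac cells~\cite{MS}, and have been adopted for clock synchronization in sensor networks~\cite{HS,WD}. Much of their appeal is scalability, since a node follows the same rule whatever the size of the network.

The reaction to a pulse is given by a \emph{phase response curve} (PRC), multiplied by a coupling gain. A \emph{delay-advance} PRC moves the receiver towards the sender along the shorter arc. For initial phases in an arc shorter than a half circle, Wang, N\'u\~nez and Doyle~\cite{WND,NWD} proved synchronization of such oscillators on strongly connected graphs. Proskurnikov and Cao~\cite{PC} found the exact condition: the graph must have a \emph{root}. This condition does not involve the gain, provided that the jumps do not overshoot. Bounds on the gain do arise for \emph{arbitrary} initial phases, for instance on cycles~\cite{NWDc}, although not on chains and directed trees~\cite{GW}. Other coupling rules for trees and rooted graphs are studied in~\cite{Lyu,JPC}.

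All of these results concern finite graphs. The proof in~\cite{PC} waits $N-1$ rounds for the spread of $N$ phases to decrease and then appeals to compactness. It thus leaves open whether the criterion holds for $N=\infty$, and whether even two \emph{adjacent} clocks agree within a time independent of $N$. To our knowledge, neither question has been considered for this model. The closest work on infinite graphs that we know is by Gravner, Lyu and Sivakoff~\cite{GLS}, who relate the activity of three-state excitable automata with random initial colors to the growth and branching number of a tree.

In this paper we answer both questions for the piecewise-linear PRC used in clock synchronization~\cite{WD,NWD,PC}. We assume a common gain $c\in(0,1)$, in-degrees at most $\Delta$, and the half-circle condition. The criterion fails at every gain: a master clock with finitely many links cannot be relied on to synchronize any infinite connected bidirectional network (Theorem~\ref{t.master}). Without a master, such a network synchronizes if $c$ is large enough compared with its degree or with its growth rate (Theorem~\ref{t.suff}). The degree threshold $c_\Delta$ is sharp. It equals $(3-\sqrt5)/2$ for $\Delta=3$ and increases to $1/2$. For trees we obtain an exact criterion (Theorem~\ref{t.crit}). Finally, neighbors in finite bidirectional networks of degree at most $\Delta\ge 3$ agree in a size-independent time if and only if $c\ge c_\Delta$, and we find the exact order of decay (Theorem~\ref{t.finite}).

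Section~\ref{s.prel} collects notation and known facts, and Section~\ref{s.setup} describes the model. The results are proved in Section~\ref{s.main} and illustrated in Section~\ref{s.ex}. Section~\ref{s.concl} lists open problems.

\section{Preliminaries and notation}\label{s.prel}

A \emph{graph} $G=(V,E)$ is directed, has no loops, and has at most countably many nodes. The \emph{neighbors} of $i$ form the set $N_i=\{j:(j,i)\in E\}$. A \emph{root} is a node from which every node can be reached. The graph is \emph{bidirectional} if $E$ is symmetric; two opposite arcs then form an \emph{edge}. Trees are always bidirectional.

In an infinite connected bidirectional graph we fix a node $o$. We write $|i|$ for the distance from $o$ to $i$, and $S_r$ for the number of nodes with $|i|=r$. The \emph{growth rate} is $\gr G=\liminf S_r^{1/r}$. The graph has \emph{several ends} if deleting some finite set of nodes leaves at least two infinite components.

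The space $\ell^\infty(V)$ carries the supremum norm and the coordinatewise order. A map is \emph{monotone} if it preserves this order. A monotone map that commutes with adding constants is nonexpansive, because $x\le y+\|x-y\|$.

Positive \emph{conductances} $\mu_{ij}=\mu_{ji}$ on the edges of a connected, locally finite bidirectional graph define a random walk, which steps from $i$ to $j$ with probability proportional to $\mu_{ij}$. A function $f$ is \emph{subharmonic} at $i$ if $\sum_j\mu_{ij}(f_j-f_i)\ge0$, and \emph{harmonic} if equality holds. We use the following facts; for the first three see~\cite{LP}.

\begin{itemize}
\item[F1.] If the walk is recurrent, bounded subharmonic functions are constant. If it is transient and $K$ is finite, the probability of visiting $K$ is harmonic outside $K$ and is not identically $1$.
\item[F2.] (Nash-Williams.) If disjoint finite edge sets separate $o$ from infinity and their total conductances $M_r$ satisfy $\sum_rM_r^{-1}=\infty$, the walk is recurrent.
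\item[F3.] The walk is transient if the resistances $\mu_{ij}^{-1}$ are summable along some infinite simple path. Its type is unchanged when resistances in series are merged by addition, or are multiplied by factors bounded away from $0$ and $\infty$.
\item[F4.] (Lyons~\cite{Lyons}.) The \emph{branching number} of an infinite tree is $\br G=\inf\{\lambda>0:\inf_\Pi\sum_{i\in\Pi}\lambda^{-|i|}=0\}$, where $\Pi$ ranges over node sets separating $o$ from infinity. Give the edge from $i$ to its parent conductance $q^{|i|}$. The walk is transient if $q\br G>1$ and recurrent if $q\br G<1$.
\item[F5.] (Baillon and Bruck~\cite{BB}; see~\cite[Theorem~1]{CSV}.) Let $H$ be a nonexpansive self-map of a convex set of diameter $d$ in a normed space. If $x_{n+1}=(1-\lambda)x_n+\lambda H(x_n)$ with $0<\lambda<1$, then $\|x_n-H(x_n)\|\le d/\sqrt{\pi n\lambda(1-\lambda)}$.
\end{itemize}

\section{The problem setup}\label{s.setup}

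\subsection{Mathematical model of the network}

Node $i$ carries a phase $\theta_i\in[0,2\pi]$. Time is scaled so that the common period is $2\pi$. Oscillator $i$ \emph{fires} at time $t$ if $\theta_i(t)=2\pi$. We use the dynamics of~\cite{PC}. While neither $i$ nor its neighbors fire, $\dot\theta_i=1$. Otherwise
\begin{equation}\label{e.jump}
\theta_i(t+)=\begin{cases}0,&\text{if $i$ fires},\\ \Psi^k(\theta_i(t)),&\text{if it does not},\end{cases}
\end{equation}
where $k$ is the number of neighbors firing at $t$, and $\Psi^k$ is the $k$th iterate of $\Psi(\theta)=\theta+c\Phi(\theta)$. Here $\Phi$ is the PRC and $c$ is the gain.

In an infinite network the firing instants may be dense in an interval, so we restrict them only node by node.

\begin{definition}
A \emph{solution} is a family of left-continuous functions $\theta_i(t)$ obeying these rules, in which each oscillator fires finitely often on each bounded interval.
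\end{definition}

\begin{definition}
The phases \emph{synchronize} if $e^{\ii(\theta_i(t)-\theta_j(t))}\to1$ as $t\to\infty$ for every pair $i,j\in V$.
\end{definition}

This is the definition of~\cite{PC}. Uniformity over all pairs cannot be required: even on the two-sided chain, a step profile keeps its spread forever (see Appendix~C).

\subsection{Assumptions}

The following assumptions hold throughout the paper.

\begin{assum}\label{a.1}
There is $\Delta\ge2$ with $|N_i|\le\Delta$ for all $i$. The oscillators share a gain $c\in(0,1)$ and the PRC
\begin{equation}\label{e.prc}
\Phi(\theta)=\begin{cases}-\theta,&0\le\theta\le\pi,\\2\pi-\theta,&\pi<\theta\le2\pi.\end{cases}
\end{equation}
\end{assum}

\begin{assum}\label{a.2}
The shortest closed arc containing all points $e^{\ii\theta_i(0)}$ has length $d<\pi$.
\end{assum}

We call $d$ the \emph{diameter} of the initial state. The pair $(G,c)$ is \emph{synchronizing} if the phases synchronize whenever Assumption~\ref{a.2} holds. We abbreviate
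\[
q=1-c,\quad \kappa=c/q,\quad \gamma=q^\Delta,\quad \rho=q+\dots+q^{\Delta-1}.
\]
Thus a pulse multiplies the receiver's distance to the firing point by $q$. Let $c_\Delta\in[0,1/2)$ be the gain at which $\rho=1$. Then $c\ge c_\Delta$ is equivalent to $\rho\le1$.

An initial state is \emph{regular} if its arc avoids the firing point. In this case $\theta_i(0)=2\pi-u_i(0)$, where $u(0)\in[m,m+d]^V$ and $0<m\le m+d<2\pi$. The number $u_i(0)$ is the time at which $i$ would fire if it heard no pulse.

\section{Main results}\label{s.main}

We first reduce synchronization to a static question: does a certain nonlinear equation on $G$ have a bounded nonconstant solution? We then study this equation by comparing it with random walks. The last subsection returns to finite networks.

\subsection{Basic properties of the solutions}

Let $s\in\ell^\infty(V)$ be a vector of firing times. List the positive numbers among $s_i-s_j$, $j\in N_i$, as $\alpha_{i1}\ge\alpha_{i2}\ge\dots$, and those among $s_j-s_i$ as $\beta_{i1}\ge\beta_{i2}\ge\dots$, padding both lists with zeros. These are the \emph{gaps} to the earlier and the later neighbors of $i$. Put
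\begin{gather}
a_i(s)=c\sum_{k\ge1}q^{-k}\alpha_{ik},\qquad b_i(s)=c\sum_{k\ge1}q^{k-1}\beta_{ik},\label{e.ab}\\
A=\Id+a,\qquad B=\Id+b,\qquad R=b-a.\nonumber
\end{gather}
As we shall see, $a_i$ and $b_i$ are the total advance and total delay of oscillator $i$ in one round. Each is a continuous function of finitely many coordinates. Also $R(\lambda s+t)=\lambda R(s)$ for scalars $\lambda>0$ and $t$, and likewise for $a$ and $b$. We call a bounded $s$ a \emph{locked state} if $R(s)=0$, a \emph{subsolution} if $R(s)\ge0$, and a \emph{supersolution} if $R(s)\le0$.

\begin{theorem}\label{t.basic}
Under Assumptions~\ref{a.1} and~\ref{a.2} the following hold, with no connectivity condition.
\begin{enumerate}
\item The solution exists on $[0,\infty)$ and is unique. It reaches a regular state of diameter at most $d$.
\item For a regular initial state, the equations
\begin{equation}\label{e.round}
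A(s(n))=u(n),\qquad u(n+1)=B(s(n))
\end{equation}
determine unique bounded vectors $s(n),u(n)$, $n\ge0$, and these lie in $[m,m+d]^V$. Oscillator $i$ fires exactly at the instants $2\pi n+s_i(n)$. For $t\in[2\pi n,2\pi(n+1))$, the phase $\theta_i(t)$ differs from $t-s_i(n)$ modulo $2\pi$ by at most $\max\{a_i(s(n)),b_i(s(n))\}$.
\item For such a state and $n\ge1$,
\begin{equation}\label{e.reg}
\|s(n+1)-s(n)\|\le\|R(s(n))\|\le\frac{d}{\gamma\sqrt n}.
\end{equation}
\item The pair $(G,c)$ is synchronizing if and only if every locked state is constant.
\end{enumerate}
\end{theorem}

\begin{remark}
By~\eqref{e.reg}, the \emph{periods} always tend to $2\pi$ uniformly, so only the phases can fail to agree. Return maps that depend on the order of the pulses, as~\eqref{e.ab} does, were studied for finite networks with delays in~\cite{TW}. Statement~4) is a nonlinear analogue of the link between bounded harmonic functions and the tail behavior of a lazy random walk~\cite{Der}.
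\end{remark}

We need the following proposition, established in Appendix~A.

\begin{proposition}\label{p.maps}
The function $R_i$ is nondecreasing in $s_j$ for $j\ne i$, and $\Id+\gamma R$ is monotone. The map $A$ is a bijection of $\ell^\infty(V)$. The maps $A^{-1}$, $B$ and $F=B\circ A^{-1}$ are monotone, fix $0$ and commute with adding constants. Moreover, $F-\gamma^2\Id$ is monotone.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{t.basic}]
Statements 1) and 2) are proved in Appendix~B. By Proposition~\ref{p.maps}, $H=(F-\gamma^2\Id)/(1-\gamma^2)$ is a nonexpansive self-map of $[m,m+d]^V$. Fact F5 with $\lambda=1-\gamma^2$ gives $\|u(n+1)-u(n)\|\le d/(\gamma\sqrt n)$. Since $u(n+1)-u(n)=R(s(n))$ and $A^{-1}$ is nonexpansive, 3) follows.

Suppose that all locked states are constant. By 1) we may start from a regular state. Every subsequence of $s(n)$ has a further subsequence converging at each node. By~\eqref{e.reg} the limit is a locked state, hence constant. Therefore $s_i(n)-s_j(n)\to0$ for all $i,j$. Then $a_i(s(n))\to0$ and $b_i(s(n))\to0$, and the phases synchronize by 2).

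Conversely, let $s$ be a nonconstant locked state. After scaling and shifting, $s\in[1,2]^V$. Then $u(0)=A(s)=B(s)\in[1,2]^V$ is a regular state with $s(n)\equiv s$. Take $s_i<s_j$. Whenever $i$ fires, $2\pi-\theta_j\in[s_j-s_i,1]$, so the phases do not synchronize.
\end{IEEEproof}

\begin{remark}\label{r.robust}
By scaling, a pair that is not synchronizing fails from states of arbitrarily small diameter. Since $F$ and $A^{-1}$ are nonexpansive, the failure survives uniformly small perturbations of the initial phases.
\end{remark}

\subsection{A root is not sufficient}

A \emph{master} is a node with no incoming arcs. Networks led by a master are the main case covered by~\cite{PC} and not by strong connectivity.

\begin{theorem}\label{t.master}
Let $G$ consist of an infinite connected bidirectional graph and a master with finitely many outgoing arcs, at least one. Then $G$ has a root, but $(G,c)$ is not synchronizing for any $c\in(0,1)$.
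\end{theorem}

The cause is an asymmetry in~\eqref{e.ab}. An edge with gap $g$ contributes at least $cg/q$ to the advance of its later end, and at most $cg$ to the delay of its earlier end. An infinite population can therefore resist a late master forever. One-sided entrainment is also familiar from the phase equations of continuous media~\cite{Kur}. The proof uses three lemmas, the first of which is the classical monotone iteration.

\begin{lemma}\label{l.sandwich}
If a subsolution $v$ and a supersolution $w$ satisfy $v\le w$, there is a locked state $s$ with $v\le s\le w$.
\end{lemma}
\begin{IEEEproof}
The iterates of $v$ under the monotone map $\Id+\gamma R$ are nondecreasing and stay below $w$. Their coordinatewise limit satisfies $R(s)=0$.
\end{IEEEproof}

\begin{lemma}\label{l.walk}
Let $N_i\neq\emptyset$, and let the positive numbers $\mu_{ij}$, $j\in N_i$, differ from each other by factors at most $1/q$. With $C_i=c/\min_j\mu_{ij}$, every $s$ satisfies
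\[
R_i(s)\le C_i\sum_{j\in N_i}\mu_{ij}(s_j-s_i).
\]
\end{lemma}
\begin{IEEEproof}
By~\eqref{e.ab},
\begin{equation}\label{e.bias}
R_i(s)\le c\sum_k\beta_{ik}-\kappa\sum_k\alpha_{ik}.
\end{equation}
It remains to note that $c\le C_i\mu_{ij}\le\kappa$.
\end{IEEEproof}

\begin{lemma}\label{l.escape}
Let an infinite set $U\subseteq V$ induce a connected bidirectional graph. Suppose that the set $K$ of nodes of $U$ with a neighbor outside $U$ is finite. Then there is a supersolution $w\in[0,1]^V$ with $w=1$ outside $U$ and $w\not\equiv1$.
\end{lemma}
\begin{IEEEproof}
Measure distances inside $U$ from a node $o\in U$, and put $\mu_{ij}=q^{-\min(|i|,|j|)}$ on the edges of $U$. By K\"onig's lemma there is an infinite geodesic from $o$. Its resistance is $\sum_rq^r<\infty$, so the walk on $U$ is transient by F3.

For $i\in U$ let $w_i$ be the probability that the walk from $i$ visits $K$, and let $w_i=1$ elsewhere. By F1, $w\not\equiv1$. On $U\setminus K$ the function $w$ is harmonic, so $R_i(w)\le0$ by Lemma~\ref{l.walk}. At all other nodes $w$ is maximal, so $b_i(w)=0$ and again $R_i(w)\le0$.
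\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t.master}]
Take $w$ from Lemma~\ref{l.escape}, with $U$ the set of all nodes but the master. The indicator $v$ of the master satisfies $a(v)=0$, so it is a subsolution, and $v\le w$. Lemma~\ref{l.sandwich} gives a locked state equal to $1$ at the master and less than $1$ somewhere. Theorem~\ref{t.basic} completes the proof.
\end{IEEEproof}

\subsection{Synchronization criteria for bidirectional graphs}

When every link is reciprocal, the same asymmetry favors synchronization.

\begin{theorem}\label{t.suff}
Let $G$ be connected and bidirectional. Then $(G,c)$ is synchronizing in each of the following cases:
\begin{enumerate}
\item $c\ge c_\Delta$, and in particular $c\ge1/2$;
\item $G$ is infinite and $\sum_r(q^rS_r)^{-1}=\infty$, and in particular $c>1-1/\gr G$.
\end{enumerate}
If $G$ is infinite and $\sum_rq^rS_r<\infty$, then moreover all functions $e^{\ii(\theta_i(t)-t)}$ converge to a common limit.
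\end{theorem}

Thus all lattices $\mathbb Z^k$, and all connected bidirectional graphs of bounded degree and subexponential growth, synchronize at every gain.

\begin{IEEEproof}
Suppose that $i$ has an earlier neighbor at gap $g>0$. Then $a_i(s)\ge\kappa g$. Since $i$ has at most $\Delta-1$ later neighbors, $b_i(s)\le\kappa\rho\beta_{i1}$. Hence
\begin{equation}\label{e.key}
\rho\,\beta_{i1}\ge g+R_i(s)/\kappa.
\end{equation}
Let $\rho\le1$ and let $s$ be a nonconstant locked state. Some edge has a gap $g>0$. By~\eqref{e.key}, its later end has a still later neighbor at gap at least $g$. As $G$ is bidirectional, the argument can be repeated at that neighbor indefinitely. This contradicts the boundedness of $s$ and proves 1). (Following the steepest edge is a standard device for infinity-harmonic functions~\cite{PSSW}.)

For 2), put $\mu_{ij}=q^{\min(|i|,|j|)}$. The edges between distances $r$ and $r+1$ have total conductance at most $\Delta q^rS_r$, so the walk is recurrent by F2. A locked state is subharmonic by Lemma~\ref{l.walk}, and hence constant by F1. If $q\gr G<1$, then $q^rS_r\le1$ infinitely often, so the series diverges.

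Finally, let $\sum_rq^rS_r<\infty$, so that 2) applies. Put $Z(n)=\sum_iq^{|i|}u_i(n)$. Grouping~\eqref{e.bias} by edges $\{i,j\}$ with $s_i(n)<s_j(n)$, we get
\[
Z(n+1)-Z(n)\le c\sum\big(q^{|i|}-q^{|j|-1}\big)\big(s_j(n)-s_i(n)\big)\le0.
\]
So the bounded sequence $Z(n)$ converges. Since $u_i(n)-s_o(n)\to0$ for each $i$, dominated convergence gives $Z(n)-s_o(n)\sum_iq^{|i|}\to0$. Hence $s_o(n)$ converges, and the claim follows from Theorem~\ref{t.basic}.
\end{IEEEproof}

We now turn to exact conditions. An \emph{ordering} $\sigma$ of a tree with origin $o$ numbers the children of each node by $1,2,\dots$. The \emph{stretched tree} $G^\sigma$ is obtained by replacing the edge to each $k$th child with a path of $k$ edges. Let $\ell_\sigma(i)$ be the depth of $i$ in $G^\sigma$, that is, the sum of the numbers along the path from $o$ to $i$. The \emph{$\sigma$-walk} is the walk on $G$ in which the edge from $i$ to its parent has conductance $q^{\ell_\sigma(i)}$.

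\begin{theorem}\label{t.crit}
Let $G$ be infinite, connected and bidirectional, and suppose that it has several ends or is a tree.
\begin{enumerate}
\item There is a number $c_*(G)\le\min\{c_\Delta,1-1/\gr G\}$ such that $(G,c)$ is synchronizing for $c>c_*(G)$ and is not synchronizing for $0<c<c_*(G)$.
\item If $G$ is a tree, $(G,c)$ is synchronizing if and only if the $\sigma$-walk is recurrent for every ordering $\sigma$. Consequently,
\begin{equation}\label{e.cstar}
c_*(G)=1-\frac1{\sup_\sigma\br G^\sigma}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The number $\ell_\sigma(i)$ is also the depth of $i$ in the \emph{binary} tree that links each node to its first child and its next sibling. This explains why no degree can push the critical gain of a tree above $1/2$.
\end{remark}

\begin{lemma}\label{l.ends}
Let $G$ be connected and bidirectional, with several ends. Then $(G,c)$ is synchronizing if and only if every subsolution is constant.
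\end{lemma}
\begin{IEEEproof}
Locked states are subsolutions, which proves sufficiency. Now let $h$ be a nonconstant subsolution. It has no maximum. Indeed, at a maximum $b_i=0$, so $a_i=0$, and the maximum would spread to all nodes.

Choose a finite set $K$ whose removal leaves at least two infinite components. Scale and shift $h$ so that $\max_Kh=0$ and $\sup h=1$. There are finitely many components, so $\sup_Ch=1$ for one of them, $C$. Put $v=\max(h,0)$ on $C$ and $v=0$ elsewhere.

If $v_i=0$, then $a_i(v)=0$. If $v_i>0$, then $v_i=h_i$ and $v\ge h$ on $N_i\subseteq C\cup K$, so $R_i(v)\ge R_i(h)\ge0$. Thus $v$ is a subsolution. Apply Lemma~\ref{l.escape} to an infinite component $U\ne C$. Then $v\le w$, and Lemma~\ref{l.sandwich} gives a locked state with supremum $1$ and some value below $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t.crit}]
By~\eqref{e.ab}, $R_i(s)/c$ is nondecreasing in $q$. So a subsolution remains one when $c$ decreases. For graphs with several ends, statement 1) now follows from Lemma~\ref{l.ends} and Theorem~\ref{t.suff}. For trees it will follow from 2) and Theorem~\ref{t.suff}.

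Let $G$ be a tree. Denote the parent of $i$ by $i^-$ and its $k$th child by $i_k$. For the $\sigma$-walk, $f$ is subharmonic at $i\ne o$ exactly when
\begin{equation}\label{e.tree}
\kappa(f_i-f_{i^-})\le c\sum_kq^{k-1}(f_{i_k}-f_i),
\end{equation}
and it is harmonic when equality holds.

Suppose that some $\sigma$-walk is transient. Let $h_i$ be the probability that the walk from $i$ never visits $o$. Then $h_o=0$, and $h$ is nonconstant by F1. Also $h_i\ge h_{i^-}$, since the way to $o$ passes through $i^-$. For $f=h$, \eqref{e.tree} is an equality whose left side is $a_i(h)$. Its right side is at most $b_i(h)$, because $b_i$ pairs the largest gaps with the largest weights. As $a_o(h)=0$, the function $h$ is a subsolution.

Moreover, $G$ has several ends. Otherwise it would contain a unique infinite simple path from $o$. Each edge of this path separates $o$ from infinity and has conductance at most $1$, so F2 would give recurrence. By Lemma~\ref{l.ends}, $(G,c)$ is not synchronizing.

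Conversely, let $s$ be a nonconstant locked state. By~\eqref{e.key}, $s$ increases strictly along some infinite path. Such a path contains a step from a parent $x$ to a child $y$. Let $U$ consist of $y$ and all nodes reachable from $y$ along strictly increasing paths. By induction, $s_{i^-}<s_i$ for each $i\in U$, so the later neighbors of $i$ are exactly its children in $U$. Let $\sigma$ number the children of every node in nonincreasing order of $s$.

Define $f_i$ to be the value of $s$ at the node of the subtree $U\cup\{x\}$ nearest to $i$. Then $f$ changes only across edges of this subtree. At $i\in U$, the left side of~\eqref{e.tree} is at most $a_i(s)$, and the right side equals $b_i(s)=a_i(s)$. At $x$ the only nonzero difference is $f_y-f_x>0$. At other nodes all differences vanish. So $f$ is bounded, nonconstant and subharmonic, and the $\sigma$-walk is transient by F1.

It remains to prove~\eqref{e.cstar}. Give $G^\sigma$ the conductances of F4. The path replacing the edge $\{i^-,i\}$ has resistance between $q^{-\ell_\sigma(i)}$ and $\Delta q^{-\ell_\sigma(i)}$. By F3 this walk has the same type as the $\sigma$-walk. By F4, some $\sigma$-walk is transient if $q\sup_\sigma\br G^\sigma>1$, and none is if $q\sup_\sigma\br G^\sigma<1$.
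\end{IEEEproof}

\begin{corollary}\label{c.sharp}
Let $\Delta\ge3$. All connected bidirectional graphs of degree at most $\Delta$ are synchronizing at gain $c$ if and only if $c\ge c_\Delta$. For $c<c_\Delta$ the $\Delta$-regular tree is not synchronizing.
\end{corollary}
\begin{IEEEproof}
Sufficiency is in Theorem~\ref{t.suff}. If $\rho>1$, the function $h_i=-\rho^{-|i|}$ on the regular tree satisfies $R_i(h)=0$ for $i\ne o$, and $R_o(h)>0$. Lemma~\ref{l.ends} applies.
\end{IEEEproof}

\subsection{Large finite networks}

Every finite connected bidirectional network synchronizes at every gain. The threshold nevertheless appears once we ask for guarantees that do not depend on the size. Define the worst-case \emph{local skew} in round $n$ by
\[
D_n=\sup\,|s_i(n)-s_j(n)|/d.
\]
The supremum is over all finite connected bidirectional graphs of degree at most $\Delta$, all their edges $\{i,j\}$, and all regular initial states of diameter $d\in(0,\pi)$.

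\begin{theorem}\label{t.finite}
Let $\Delta\ge3$. For $n\ge1$, up to positive factors depending only on $c$ and $\Delta$,
\[
D_n\asymp\begin{cases}n^{-1/2},&c>c_\Delta,\\ n^{-1/4},&c=c_\Delta,\\ 1,&c<c_\Delta.\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
By scaling and shifting, $D_n$ is the supremum of the gaps of $s(n)$ over solutions of~\eqref{e.round} with $u(0)\in[0,1]^V$. In particular $D_n\le1$. Let $g>0$ be the largest gap of such an $s(n)$, and put $\varepsilon=1/(\kappa\gamma\sqrt n)$. By~\eqref{e.reg}, the last term of~\eqref{e.key} is at least $-\varepsilon$.

If $\rho<1$, then $\rho g\ge g-\varepsilon$, so $g\le\varepsilon/(1-\rho)$. If $\rho=1$, repeated use of~\eqref{e.key} gives an increasing path with gaps at least $g,g-\varepsilon,g-2\varepsilon,\dots$, as long as these numbers are positive. Therefore
\[
1\ge\sum_{k\ge0}\max(g-k\varepsilon,0)\ge\frac{g^2}{2\varepsilon},
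\]
and $g\le\sqrt{2\varepsilon}$. This proves the upper bounds. The lower bounds are proved in Appendix~C.
\end{IEEEproof}

The exponent $1/4$ comes from two successive diffusions. A front that has traveled along a chain for $n$ rounds has width of order $n^{1/2}$. When it reaches a critical tree, it penetrates only about $n^{1/4}$ levels during the $n^{1/2}$ rounds of its arrival.

\section{Examples}\label{s.ex}

\begin{exam}[Symmetric trees]
Let every node at depth $r$ of a tree have $k_r\ge1$ children, with $k_r$ bounded, and put $\rho_r=q+\dots+q^{k_r}$. Then $(G,c)$ is synchronizing if and only if
\[
\sum_{r\ge1}(\rho_1\rho_2\cdots\rho_r)^{-1}=\infty.
\]
Indeed, a nonconstant locked state has an increasing edge from a parent to a child. Follow the steepest edges from there. As in~\eqref{e.key}, the gap is multiplied by at least $1/\rho_r$ at depth $r$, so the series converges. Conversely, if it converges, the tree has several ends. The function of depth with increments $1,\rho_1^{-1},(\rho_1\rho_2)^{-1},\dots$ is then a subsolution, and Lemma~\ref{l.ends} applies.

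Regular trees give $c_3\approx0.382$, $c_4\approx0.456$ and $c_5\approx0.481$. For the binary tree with each edge replaced by $L$ edges, the critical gain solves $q^L(1+q)=1$. Both this gain and $1-1/\gr G$ are asymptotic to $(\ln2)/L$ as $L\to\infty$. So the growth bound in Theorem~\ref{t.suff} is asymptotically sharp for slow growth.
\end{exam}

\begin{exam}[Strong connectivity is not sufficient]
Given $c$, choose an integer $L>1/q$ and $\lambda\in(0,1)$ with $\lambda+\dots+\lambda^L=1/q$. On $V=\mathbb Z$ let $N_i=\{i-1,i+1\}$ for $i\le0$, and $N_i=\{i-1,i+L\}$ for $i\ge1$. This graph is strongly connected. Put $s_i-s_{i-1}=q^{1-i}$ for $i\le1$, and $s_i-s_{i-1}=\lambda^{i-1}$ for $i\ge1$. Substitution in~\eqref{e.ab} shows that $s$ is a nonconstant locked state.
\end{exam}

\begin{exam}[Averaging gives wrong answers]
Weakly coupled PCO are often replaced by a phase model of Kuramoto type. For the PRC~\eqref{e.prc}, inside a half circle and in a rotating frame, this model is $\dot x_i=\frac c{2\pi}\sum_{j\in N_i}(x_j-x_i)$. The gain only rescales time, and the model errs in both directions.

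Join two copies of $\mathbb Z^3$ by an edge. The probability that simple random walk eventually stays in the first copy is a bounded nonconstant equilibrium of the averaged model. Yet the PCO synchronize at every gain by Theorem~\ref{t.suff}.

Now attach a master to the end of a one-sided chain. The averaged model synchronizes, since the walk reaches the master almost surely. By Theorem~\ref{t.master}, the PCO network is synchronizing at no gain.
\end{exam}

\section{Conclusions and future works}\label{s.concl}

For infinite networks satisfying Assumptions~\ref{a.1} and~\ref{a.2}, connectivity alone does not decide synchronization. On bidirectional graphs the gain competes with branching. We have determined the outcome exactly for each tree and for the class of all such graphs of a given maximal degree. The latter threshold also decides whether finite networks admit size-independent bounds on the local skew that tend to zero.

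Our proofs use the linearity of the PRC and the equality of the gains, so they do not cover the general delay-advance curves of~\cite{PC}. For bidirectional graphs with one end that are not trees, we do not know whether the synchronizing gains always form an interval. We also do not know whether every vertex-transitive bidirectional graph of exponential growth fails to synchronize at small gains. With Theorem~\ref{t.suff}, this would characterize subexponential growth in that class.

\appendices
\section{Proof of Proposition~\ref{p.maps}}

Let $k_i^-(t)$ and $k_i^+(t)$ count the nodes $j\in N_i$ with $s_j<t$ and $s_j>t$, respectively. Summing geometric series in~\eqref{e.ab} gives
\begin{align*}
a_i(s)&=\int_{-\infty}^{s_i}\big(q^{-k_i^-(t)}-1\big)\,dt,\\
b_i(s)&=\int_{s_i}^{\infty}\big(1-q^{k_i^+(t)}\big)\,dt.
\end{align*}
So $a_i$ is nonincreasing and $b_i$ is nondecreasing in each $s_j$, $j\ne i$. As functions of $s_i$, they have slopes in $[0,\gamma^{-1}-1]$ and $[\gamma-1,0]$, respectively. Hence $\Id-\gamma A$, $B-\gamma\Id$ and $\Id+\gamma R$ are monotone. Clearly $A$ and $B$ fix $0$ and commute with adding constants.

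The equation $A(s)=u$ says that $s$ is a fixed point of $P_u(s)=s-\gamma A(s)+\gamma u$. This map is monotone in both $s$ and $u$, and $P_u(s+t)=P_u(s)+(1-\gamma)t$ for constants $t$. It is therefore a contraction. So $A$ is bijective, and $A^{-1}(u)=\lim_kP_u^k(0)$ is monotone in $u$. Finally,
\[
F-\gamma^2\Id=\big[(B-\gamma\Id)+\gamma(\Id-\gamma A)\big]\circ A^{-1}
\]
is monotone. $\blacksquare$

\section{Proof of Theorem~\ref{t.basic}, statements 1) and 2)}

A phase in $[0,\pi]$ can only be delayed, and a phase above $\pi$ can only be advanced. In particular, as in~\cite{PC}, two events of the same oscillator are more than $\pi$ apart.

\emph{Step 1: no premature events.} We claim that a solution with a regular initial state has no event before time $m$. Otherwise let $t_*<m$ be the infimum of all event times. Put $r_i=2\pi-\theta_i$, so that $r_i(t_*)\ge m-t_*$. On $[t_*,t_*+\pi)$ oscillator $i$ receives at most $\Delta$ pulses, each replacing $r_i$ by at least $qr_i$. So, on this interval and until $i$ fires,
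\[
r_i(t)\ge\gamma(m-t_*)-(t-t_*).
\]
Hence no oscillator fires before $t_*+\min\{\pi,\gamma(m-t_*)\}$, contradicting the definition of $t_*$.

\emph{Step 2: one round.} Put $M=m+d$. Suppose that at some time $t_0\in[m,M]$ we have $\theta_i(t_0)\equiv t_0-u_i\pmod{2\pi}$, with $u\in[m,M]^V$. Let $W=\{i:\theta_i(t_0)>\pi\}$. For a regular initial state, Step~1 gives this situation with $t_0=m$ and $W=V$. Any other initial state is of this form with $m\le t_0=0\le M$.

In any solution, each $i\in W$ fires at some time $s_i\in[t_0,u_i]$. From then until time $M$ its phase is at most $t-m\le d<\pi$. The same bound holds throughout for $i\notin W$. So on $[t_0,M]$ the nodes of $W$ fire once and the others do not fire.

Fix $i\in W$, and compute gaps in the graph induced on $W$. Follow $r_i$ backwards in time from $r_i(s_i)=0$. It grows at unit speed and is divided by $q$ at each pulse. Thus
\[
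u_i=s_i-\alpha_{i1}+\sum_kq^{-k}(\alpha_{ik}-\alpha_{i,k+1})=A_i(s).
\]
By Proposition~\ref{p.maps}, this determines $s$, and hence the solution on $[t_0,M]$.

Conversely, let $s=A^{-1}(u)$ on $W$. Then $t_0\le s\le u$, by monotonicity and because $a\ge0$. The backward trajectory just described satisfies $0<r_i(t)\le u_i-t<\pi$ for $t_0\le t<s_i$. So it is a true trajectory driven by the pulses at the times $s_j$, and it fires at $s_i$. Continuing all phases by~\eqref{e.jump} gives a solution on $[t_0,M]$.

At time $M+$ all phases lie in $[0,d]$. Shortly afterwards the state is therefore regular, with diameter at most $d$.

\emph{Step 3: iteration.} Let $W=V$. After $i$ fires, its phase grows at unit speed and is multiplied by $q$ at each pulse. So at the end of the round $t-\theta_i(t)$ equals
\[
s_i+\beta_{i1}-\sum_kq^k(\beta_{ik}-\beta_{i,k+1})=B_i(s)\in[m,M].
\]
During the round this quantity, taken modulo $2\pi$, decreases from $A_i(s)$ to $s_i$ and then increases to $B_i(s)$. This gives the bound in statement 2). Steps 1 and 2 now apply again, with $B(s)$ in place of $u$ and all event times increased by $2\pi$. Induction completes the proof. $\blacksquare$

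\section{The lower bounds in Theorem~\ref{t.finite}}

We work with~\eqref{e.round} and $u(0)\in[0,1]^V$. Since $u(1)\in[0,1]^V$ too, $D_n$ is nonincreasing.

The bound $D_n$ also holds on infinite connected bidirectional graphs of degree at most $\Delta$. To see this, solve~\eqref{e.round} on growing balls, and extract a subsequence along which all $u_i(n)$ and $s_i(n)$ converge. The limit satisfies~\eqref{e.round} on the whole graph, so by uniqueness it is the solution there. We may therefore use infinite graphs as examples.

Let $\Gamma$ be the tree with levels $z\in\mathbb Z$ defined as follows. Every node of level $z$ has one neighbor on level $z-1$. It has one neighbor on level $z+1$ if $z<0$, and $\Delta-1$ such neighbors if $z\ge0$. If $s$ is a nondecreasing function of the level, with gaps $g_z=s_z-s_{z-1}$, then
\begin{equation}\label{e.level}
a_z=\kappa g_z,\quad b_z=p_zg_{z+1},\quad p_z=\begin{cases}c,&z<0,\\ \kappa\rho,&z\ge0.\end{cases}
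\end{equation}
Here $c\le\kappa\rho=1-q^{\Delta-1}<1$. If $u(n)$ is a nondecreasing function of the level, substitution shows that~\eqref{e.round} is solved by
\begin{align*}
s_z(n)&=\sum_{l\ge0}qc^l\,u_{z-l}(n),\\
u_z(n+1)&=(1-p_z)s_z(n)+p_zs_{z+1}(n).
\end{align*}
Both are again nondecreasing in $z$.

Take independent random variables $\zeta_k$, uniform on $[0,1]$, and $\eta_k$ with $\Pb(\eta_k=l)=qc^l$, $l\ge0$. Define
\begin{align*}
X_k&=X_{k-1}+\mathbf 1\{\zeta_k<p_{X_{k-1}}\}-\eta_k,\\
Y_k&=Y_{k-1}+\mathbf 1\{\zeta_k<c\}-\eta_k.
\end{align*}
Then $u_z(n)=\mathbb E\,u_{X_n}(0)$, where $X_0=z$. The steps of $Y$ are independent and identically distributed, with finite variance and mean $-\nu$, where $\nu=\kappa-c>0$.

\emph{The case $c<c_\Delta$.} Put $g_z=q^{|z|}$ for $z\le0$, and $g_z=\rho^{-z}$ for $z\ge0$. By~\eqref{e.level} these gaps define a locked state. Rescaling it to $[0,1]$ gives $D_n\ge\big(c^{-1}+(\rho-1)^{-1}\big)^{-1}$ for all $n$.

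\emph{The case $c>c_\Delta$.} On the chain $\mathbb Z$ the same formulas hold with $p_z\equiv c$. Take $u_z(0)=\mathbf 1\{z\ge0\}$ and $Y_0=0$. Then $s_z(n)=\Pb(Y_n-\eta_{n+1}\ge-z)$, which has infimum $0$ and supremum $1$ for every $n$. Its gaps are the point probabilities of an integer random variable with variance $O(n)$. By Chebyshev's inequality, one of them is at least a constant times $n^{-1/2}$.

\emph{The case $c=c_\Delta$.} We use $\Gamma$ and start at $X_0=Y_0=-1$. Since $p_z\ge c$, we have $X_k\ge Y_k$ for all $k$. On the event that $Y_k<0$ for all $k$, the two sequences coincide. This event has probability $p_*>0$. Indeed, $\sup_{k\ge1}(Y_k-Y_1)$ is almost surely finite and independent of $Y_1$, and $Y_1$ is unbounded below.

Given $n\ge1$, put $\tau=\lceil C\sqrt n\,\rceil$ and $J=-1-\nu(n+\tau/2)$. By Chebyshev's inequality, $C$ can be chosen independently of $n$ so that
\[
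\Pb(Y_n\le J)\le p_*/4,\qquad\Pb(Y_{n+\tau}>J)\le p_*/4.
\]
For the initial state $u_z(0)=\mathbf 1\{z>J\}$, it follows that
\begin{equation}\label{e.drop}
\begin{split}
u_{-1}(n)-u_{-1}(n+\tau)&=\Pb(X_{n+\tau}\le J)-\Pb(X_n\le J)\\
&\ge 3p_*/4-p_*/4=p_*/2.
\end{split}
\end{equation}

We now bound this drop in terms of $D_n$. In every round $k\ge n$ all gaps lie in $[0,D_n]$. Hence
\[
0\le u_z(k)-u_{z-1}(k)=g_z(k)/q-\kappa g_{z-1}(k)\le D_n/q.
\]
Let $L=\lceil\sqrt\tau\,\rceil$, and let $Q(k)$ be the mean of $u_0(k),\dots,u_{L-1}(k)$. Then $0\le Q(k)-u_{-1}(k)\le LD_n/q$. Since $\rho=1$, the increments $b_z-a_z$ in~\eqref{e.level} telescope:
\[
Q(k)-Q(k+1)=\kappa\big(g_0(k)-g_L(k)\big)/L\le\kappa D_n/L.
\]
Summing over $n\le k<n+\tau$ and using~\eqref{e.drop}, we obtain
\[
p_*/2\le D_n\,(\kappa\tau/L+L/q).
\]
The factor in parentheses is $O(n^{1/4})$, which proves the remaining bound. $\blacksquare$

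\end{document}
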